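# Bootstrap penalties that mimic the oracle in classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study model selection in binary classification, for arbitrary Vapnik-Chervonenkis models and an arbitrary distribution. Bootstrap weights of variance $v$ lower the minimal empirical error of a model on average, and we take as penalty this decrease divided by $\sqrt{1+v}-1$. We prove that the resulting criterion lies between the actual losses of the empirical minimizers built from $n$ and from about $n/(1+v)$ observations. This holds up to a factor close to one, a margin-adaptive remainder, and a term of order $V/n$ times logarithms for a model of dimension $V$. When $v$ tends slowly to zero, the selected rule mimics the true oracle with leading constant one, outside a set of sample sizes of density zero. We also determine the first-order relation between the ideal, minimal and bootstrap penalties, which corrects the slope heuristics for classification. The proofs rest on an invariance inequality for expected maxima whose error is logarithmic in $n$.

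**Keywords** Model selection · Classification · Bootstrap penalty · Oracle inequality · Slope heuristics · Invariance principle

## 1 Introduction

We observe a sample $\xi=(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}$ with unknown law $P$. Let $s$ be the Bayes classifier and $h(x)=|2\mathbb P[Y=1|X=x]-1|$. The loss of a classifier $t$ is
$$l(s,t)=\mathbb P[t(X)\ne Y]-\mathbb P[s(X)\ne Y]=\mathbb E\big[h(X)\mathbb I_{t(X)\ne s(X)}\big].$$
Each model $S_m$ of a collection provides a minimizer $\hat s_m$ of the empirical error $\gamma_n$, and one of these is selected by minimizing $\gamma_n(\hat s_m)+\mathrm{pen}(m)$.

Fromont (2007) formulates the aim of this method: the selected rule should have a risk comparable to that of the oracle, $\inf_m\mathbb E[l(s,\hat s_m)]$. Her bootstrap penalties, which include the Rademacher penalties of Koltchinskii (2001) and Bartlett et al. (2002), reach a weaker benchmark, in which the estimation error is replaced by its worst-case value. She leaves open the right constants, the choice among resampling schemes, and the construction of operational penalties that adapt to the margin.

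Local Rademacher penalties (Koltchinskii, 2006; Arlot and Bartlett, 2011) adapt to the margin, at least for nested models. They involve fixed points and large constants, and their benchmark is again an upper bound on the risk. Arlot (2009) shows that resampling penalties in the style of Efron (1983) match the true oracle with leading constant close to one for histogram regression, and proposes them for classification. Blanchard and Massart (2006) observe that the theory of penalties in classification falls short of that of the hold-out. They suggest that the ideal penalty should be twice the minimal one. This *slope heuristics* is established in regression settings (Birgé and Massart, 2007; Arlot and Massart, 2009), and Boucheron and Massart (2011) prove the concentration of the minimal penalty for general losses. The difficulty in classification is that the loss has no quadratic expansion from which expectations could be computed.

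We give a first-order theory that needs no such expansion. Its content is that *a bootstrap sample with weights of variance $v$ behaves like a true sample of size $n/(1+v)$*, whatever the model, the distribution and the scheme. From this we derive an explicit penalty which is margin adaptive and competes, with leading constant close to one, against the actual losses of the empirical minimizers. To our knowledge, no penalty with this property was known for general classification models.

The main tool concerns the maximum of $N$ linear forms in $n$ independent bounded variables. Lindeberg's method shows that its expectation depends only on the first two moments, up to an error of order $n^{1/3}\log^{2/3}N$ (Chatterjee, 2005). We reduce this error to $\log N\log n$, with no assumption on the covariance of the forms.

Section 2 states the results, and Section 3 applies them to the intervals problem. Section 4 contains the invariance inequality and the exponential inequality derived from it. The theorems are proved in Section 5 and discussed in Section 6.

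## 2 Model selection

Let $n\ge4$. We consider at most $n$ countable models $\{S_m,m\in\mathcal M\}$, not necessarily nested, where $S_m$ has VC dimension at most $V_m\ge1$. Let $\gamma_k(t)=k^{-1}\sum_{i\le k}\mathbb I_{t(X_i)\ne Y_i}$, let $\hat s_{m,k}$ be any minimizer of $\gamma_k$ over $S_m$, and write $\hat s_m=\hat s_{m,n}$. The letter $\kappa$ denotes absolute constants, which may change from line to line in the proofs.

The margin enters through the function
$$\omega(y)=\inf_{0<u\le1}\Big\{\frac yu+\mathbb E\big[(u-h(X))_+\big]\Big\},$$
which the procedure does not use. It is nondecreasing, and $\omega(cy)\le c\,\omega(y)$ for $c\ge1$. For $y\le1$ one always has $y\le\omega(y)\le2\sqrt y$. Under the margin condition $l(s,t)\ge h_0\,\mathbb E[|t-s|(X)]^\theta$ for all $t$, the choice $u=(y^{\theta-1}h_0)^{1/(2\theta-1)}$ gives $\omega(y)\le2(y^\theta/h_0)^{1/(2\theta-1)}$. We set
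$$\Delta_m=\frac{V_m\log^5n}{n}+\omega\Big(\frac{\log n}{n}\Big).$$

### 2.1 Bootstrap penalization

Let $w_1,\dots,w_n$ be i.i.d. variables independent of $\xi$, with mean $1$, variance $v$, and $\mathbb E[e^{|w_1|/6}]\le2$. A *bootstrap scheme of variance $v$* is a vector $W$ which is either $w$ itself, or $w$ conditioned on $\{\sum_i w_i=n\}$ when this event has probability at least $n^{-2}$. The following are examples.

- Efron's bootstrap with $n^*$ draws, $n\le n^*\le n^2$. Here $v=n/n^*$ and $w_1/v$ is Poisson with mean $1/v$.
- Subsampling of $k\ge n/4$ points without replacement. Here $1+v=n/k$ and $kw_1/n$ is Bernoulli.
- Rademacher weights, uniform on $\{0,2\}$, and Gamma weights with mean $1$ and variance $v\le1$.

Put $\gamma_n^W(t)=n^{-1}\sum_iW_i\mathbb I_{t(X_i)\ne Y_i}$ and $a=\sqrt{1+v}$. Let $\mathbb E^*$ be either the conditional expectation given $\xi$, or the average over at most $n$ independent copies of $W$, the same for all models. Our penalty is
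$$\mathrm{pen}_W(m)=\frac1{a-1}\Big(\min_{t\in S_m}\gamma_n(t)-\mathbb E^*\min_{t\in S_m}\gamma_n^W(t)\Big).\tag{1}$$
The difference in parentheses is one of the bootstrap bias corrections known for smooth likelihoods (Shibata, 1997). What matters here is its normalization.

We compare the selected rule with $L_m$, the smaller of the two random quantities
$$\min_{\frac n4\le k\le\frac{(1-\varepsilon)n}{1+v}}l(s,\hat s_{m,k})\qquad\text{and}\qquad\sup\big\{l(s,t):t\in S_m,\ \gamma_n(t)\le\gamma_n(\hat s_m)+v\,l(s,t)\big\}.$$
The first is the best loss attained with fewer observations. The second is the worst loss of an approximate minimizer on the whole sample, with a tolerance of $v$ times its own loss.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let $W$ be a bootstrap scheme of variance $v\le1$, and let $0<\varepsilon\le\min(v,1/2)$. There is a random variable $c_0$, not depending on $m$, such that with probability at least $1-\kappa n^{-2}$, for all $m\in\mathcal M$,*
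$$\Big(1-\frac\varepsilon4\Big)l(s,\hat s_m)-\frac{\kappa\Delta_m}{\varepsilon^3}\le\gamma_n(\hat s_m)+\mathrm{pen}_W(m)-c_0\le\Big(1+\frac\varepsilon2\Big)L_m+\frac{\kappa\Delta_m}{\varepsilon^3}.\tag{2}$$
*Let $q_m\ge\kappa\varepsilon^{-3}V_m\log^5n/n$, let $\hat m$ minimize $\gamma_n(\hat s_m)+\mathrm{pen}_W(m)+q_m$, and set $\tilde s=\hat s_{\hat m}$. On the same event,*
$$l(s,\tilde s)\le\min_{m\in\mathcal M}\big\{(1+\varepsilon)L_m+3q_m\big\}+\frac{3\kappa}{\varepsilon^3}\,\omega\Big(\frac{\log n}n\Big).\tag{3}$$

*Comments:*

(i) Since $L_m$ is an actual loss, any risk bound for empirical minimization on a single model, such as those of Massart and Nédélec (2006), can be inserted in (3). The procedure therefore adapts to the margin, up to the logarithms in the remainder terms.

(ii) The scheme matters only through its variance. Efron's usual bootstrap and Rademacher weights obey the same bounds, with the same constant $1/(a-1)=1+\sqrt2$. Proposition 1 below shows that $1/(a-1)$ cannot be lowered.

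(iii) A single copy of $W$ suffices, so two minimizations per model are enough. Wainwright (2025) also uses a single refit, to bound the optimism in regression.

(iv) Some term like $q_m$ is needed: with nonnegative weights, a model that fits the data exactly has $\mathrm{pen}_W(m)=0$.

(v) The hold-out satisfies an inequality similar to (3), without $q_m$, but for a classifier trained on part of the data (Blanchard and Massart, 2006). Here $\tilde s$ is the minimizer on the whole sample.

### 2.2 Comparison with the oracle

Fix $P$ and a sequence $S_1,S_2,\dots$ of VC models. At sample size $n$, take $\mathcal M=\{1,\dots,n\}$, $q_m=V_m\log^{12}n/n$, and a scheme of variance $v_n\in[\log^{-2}n,2\log^{-2}n]$. Efron's bootstrap with $\lfloor n\log^2n\rfloor$ draws is one such scheme. The selected rule $\tilde s_n$ then involves no unknown constant. Define
$$R(n)=\mathbb E\Big[\min_{m\le n}\Big\{l(s,\hat s_{m,n})+\frac{V_m\log^{13}n}n\Big\}\Big]+\omega\Big(\frac1n\Big)\log^8n.$$

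**Theorem 2.** *For every $P$ and every sequence of VC models, there is a set of integers of density one along which*
$$\mathbb E[l(s,\tilde s_n)]\le(1+o(1))\,R(n).$$
*If $R(k)/R(n)\to1$ whenever $k/n\to1$, this holds along all integers.*

*Comments:*

(i) The minimum is inside the expectation, so the oracle may choose its model after seeing the sample.

(ii) The two additional terms in $R(n)$ are negligible when the loss of the oracle exceeds $V_m/n$ and $\omega(1/n)$ by a power of $n$. This is so for the rates $\sqrt{V_m/n}$ and $(V_m/n)^{\theta/(2\theta-1)}$ with margin exponent $\theta>1$, when $n^c\le V_m\le n^{1-c}$ for some $c>0$. The penalty is then asymptotically optimal.

### 2.3 Ideal and minimal penalties

For a single model, consider
$$\mathrm{pen}_{id}(m)=\mathbb P[\hat s_m(X)\ne Y|\xi]-\gamma_n(\hat s_m),\qquad p(k)=\inf_{t\in S_m}\mathbb P[t(X)\ne Y]-\mathbb E[\gamma_k(\hat s_{m,k})].$$
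The slope heuristics takes $p(n)$ as the minimal penalty and predicts that $\mathbb E[\mathrm{pen}_{id}(m)]\approx2p(n)$. Efron's (1983) estimate of the ideal penalty is the conditional mean of
$$\mathrm{opt}_W(m)=\gamma_n(\hat s_m^W)-\gamma_n^W(\hat s_m^W),$$
where $\hat s_m^W$ minimizes $\gamma_n^W$ over $S_m$.

**Theorem 3.** *Let $P$ and $S_m$ depend on $n$, and write $p=p(n)$. Assume that $\Delta_m=o(p)$ and $\inf_{t\in S_m}l(s,t)=O(p)$. Assume also that $p(\lfloor\lambda n\rfloor)/p\to\varphi(\lambda)$ for every $\lambda\in\,]1/4,2[$, where $\varphi$ is differentiable. Then*
$$\frac{\mathbb E[\mathrm{pen}_{id}(m)]}p\to-2\varphi'(1).$$
*Moreover, for bootstrap schemes of fixed variance $v\in\,]0,1]$, and with $\lambda_v=1/(1+v)$,*
$$\frac{\mathbb E[\mathrm{pen}_W(m)]}p\to\frac{\varphi(\lambda_v)-1}{\sqrt{1+v}-1},\qquad\frac{\mathbb E[\mathrm{opt}_W(m)]}p\to-2v\lambda_v^2\,\varphi'(\lambda_v).$$

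*Comments:*

(i) In words, the ideal penalty is $2n$ times the slope in $n$ of the expected training error.

(ii) If $\varphi(\lambda)=\lambda^{-\alpha}$, the ratio of the ideal to the minimal penalty is $2\alpha$. The factor $2$ thus belongs to the rate $1/n$, and at the rate $n^{-1/2}$ the two penalties coincide. The value $4/3$ for $\alpha=2/3$ agrees with a known identity for Brownian motion with parabolic drift (see Janson, 2013).

(iii) For the same $\varphi$ and $v=1$, Efron's estimate is on average $2^{\alpha-1}$ times the ideal penalty. No fixed constant makes it unbiased in all problems. For (1), the limiting ratio to the ideal penalty tends to $1$ as $v\to0$, whatever $\alpha$.

## 3 The intervals problem

We specialize to the regular partitions used in Fromont's (2007) experiments. Let $X$ be uniform on $D=\lfloor\sqrt n\rfloor$ cells, let $h$ equal $h_j$ on cell $j$, and let $S$ be the set of classifiers that are constant on the cells. Assume that $s\in S$.

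Among the first $k\le2n$ observations, let $N_j$ be the number in cell $j$ that contradict $s$, minus the number in cell $j$ that agree with it. Then $p(k)=k^{-1}\sum_j\mathbb E[(N_j)_+]$. The variable $N_j$ has mean $-kh_j/D$ and standard deviation $\sqrt{k/D}+O(1)$.

We use the mean central limit theorem (Goldstein, 2010). For a sum of i.i.d. terms bounded by $1$, passing to the normal law with the same mean and variance changes the expectation of a 1-Lipschitz function by at most $2$. With $G$ standard normal and $\chi(z)=\mathbb E[(G-z)_+]$, this gives
$$p(k)=\sqrt{\frac Dk}\,\frac1D\sum_{j=1}^D\chi\Big(h_j\sqrt{\frac kD}\Big)+O\Big(\frac Dk\Big).\tag{4}$$

### 3.1 Varying margin

Take $h_j=(j/D)^{1/\beta}$ with $0<\beta<1$. The average in (4) is a Riemann sum of a bounded monotone function, so it differs from the integral by $O(1/D)$. For $k\asymp n$ we obtain
$$p(k)\sim\Big(\frac Dk\Big)^{(1+\beta)/2}\int_0^\infty\chi(y^{1/\beta})\,dy.$$
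Since $\mathbb P[h(X)\le u]\le u^\beta$, we have $\omega(y)\le2y^{(1+\beta)/(2+\beta)}$. Theorem 3 therefore applies with $\alpha=(1+\beta)/2$. The ratio of the ideal to the minimal penalty is $1+\beta$, which can be any number in $]1,2[$.

### 3.2 Constant margin

**Proposition 1.** *Fix $v\in\,]0,1]$ and $c\in[0,1[$. Select between $S_1=\{s\}$ and $S_2=S$ with the penalty $c\,\mathrm{pen}_W(m)+q_m$, where $q_m=o(n^{-1/4})$. For a suitable sequence of distributions, $\liminf n^{1/4}\,\mathbb E[l(s,\tilde s)]>0$, although the oracle has loss zero.*

**Proof:** Choose $z>0$ with $2z<(1-c)\chi(z)$, and take $h_j=z\sqrt{D/n}$ for all $j$. Let $M=\gamma_n(s)-\gamma_n(\hat s_2)$. By (4) and McDiarmid's inequality, $M\sqrt{n/D}\to\chi(z)$ in probability.

Let $Q$ be the value of $\gamma_n(\hat s_m)+\mathrm{pen}_W(m)$ at $m=2$ minus its value at $m=1$. Every loss is at most $z\sqrt{D/n}$, and $\Delta_m=o(n^{-1/4})$. By (2), $Q\le2z\sqrt{D/n}$ with probability tending to one. The two penalized criteria differ by $-(1-c)M+cQ+q_2-q_1$, which is then negative with probability tending to one.

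Finally, $\mathbb E[l(s,\hat s_2)]\ge z\sqrt{D/n}\,\mathbb P[N_1>0]$, and $\mathbb P[N_1>0]\to\mathbb P[G>z]>0$. As the losses are at most $z\sqrt{D/n}$, the same asymptotic bound holds for $\tilde s$. □

## 4 Exponential inequalities

### 4.1 An invariance inequality

**Proposition 2.** *Let $g^1,\dots,g^N\in[-1,1]^n$ and $b_1,\dots,b_N\in\mathbb R$, and put $F(z)=\max_j(b_j+\langle z,g^j\rangle)$. Let $\zeta$ and $\zeta'$ be random vectors, each with independent coordinates of mean $0$ and variance $1$, bounded by $B$ in absolute value. Then*
$$\big|\mathbb E[F(\zeta)]-\mathbb E[F(\zeta')]\big|\le4+\kappa B^3\log N\log n.$$

The factor $\log N$ is necessary, as the example $F(z)=\sum_{i\le\log_2N}|z_i|$ shows. For the distribution function of a maximum, bounds with a comparable dependence on $n$ are known under nondegeneracy or smoothness assumptions (Chernozhukov et al., 2023).

We replace coordinates at random, as in the randomized Lindeberg method of Deng and Zhang (2020). We then split mutual information over coordinates, a device used for generalization bounds by Bu et al. (2020). The new step is that log-concavity turns an information bound into a bound on third differences. Two classical results are needed.

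- *Prékopa (1973).* Marginals of a log-concave function are log-concave.
- *Whitney (1957).* If $\phi$ is continuous on a compact interval $I$, some polynomial of degree at most $2$ is within uniform distance
$$\kappa\sup_{[z,z+3y]\subset I}|\phi(z+3y)-3\phi(z+2y)+3\phi(z+y)-\phi(z)|$$
of $\phi$ on $I$.

**Proof:**

• *Interpolation*

Note that $B\ge1$. Put $I=[-2B,2B]$, $\pi=3/(4B^2)$, and $\nu=\pi\,\mathrm{Unif}(I)+(1-\pi)\delta_0$. The law $\nu$ has mean $0$ and variance $1$, so it suffices to compare $\zeta$ with $\nu^{\otimes n}$.

Let $\nu_i$ be the law of $\zeta_i$. For $\tau\in[0,1]$, let $Z$ have independent coordinates with laws $(1-\tau)\nu_i+\tau\nu$, and set $H(\tau)=\mathbb E[F(Z)]$. Let $J$ be the set of coordinates drawn from the uniform component. Each index belongs to $J$ independently with probability $\pi\tau$.

Let $\mathcal G_i$ be generated by $J\setminus\{i\}$ and by the $Z_k$ with $k\notin J\cup\{i\}$. Given $\mathcal G_i$, let $\phi_i(z)$ be the expectation of $F(Z)$ when $Z_i$ is replaced by $z$. Differentiating the product measure gives
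$$H'(\tau)=\sum_{i=1}^n\mathbb E\int\phi_i\,d(\nu-\nu_i).\tag{5}$$
Each $\phi_i$ is 1-Lipschitz, so $|H'|\le2n$.

• *Third differences*

Let $\hat\jmath(z)$ be the smallest index attaining $F(z)$. Fix $i$ and condition on $\mathcal G_i$. Let $p_j(z)$ be the probability that $\hat\jmath(Z)=j$ when $Z_i$ is replaced by $z$. For almost every $z$,
$$\phi_i'(z)=\sum_jg^j_i\,p_j(z).$$
The set $\{\hat\jmath=j\}$ is an intersection of half-spaces, and the coordinates that are still random are uniform on a cube. By Prékopa's theorem, $p_j$ is log-concave. Hence
$$D_j:=p_j(u+2y)-2p_j(u+y)+p_j(u)\le\Big(\sqrt{p_j(u+2y)}-\sqrt{p_j(u)}\Big)^2.$$
Since $\sum_jD_j=0$, we have $\sum_j|D_j|=2\sum_j(D_j)_+$.

Let $\bar p_j$ be the mean of $p_j$ over $I$, and put
$$K(u)=\sum_jp_j(u)\log\frac{p_j(u)}{\bar p_j}\ \ge\ \sum_j\Big(\sqrt{p_j(u)}-\sqrt{\bar p_j}\Big)^2.$$
The preceding bounds give, for almost every $u$,
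$$|\phi_i'(u+2y)-2\phi_i'(u+y)+\phi_i'(u)|\le\sum_j|D_j|\le4\big(K(u)+K(u+2y)\big).$$
Integrate over $u\in[z,z+y]$. Every third difference of $\phi_i$ within $I$ is then at most $4\int_IK=16B\,\mathcal I_i$, where $\mathcal I_i$ is the mean of $K$ over $I$. The measure $\nu-\nu_i$ annihilates polynomials of degree at most $2$, so Whitney's theorem yields
$$\Big|\int\phi_i\,d(\nu-\nu_i)\Big|\le\kappa B\,\mathcal I_i.\tag{6}$$

• *Summing the information*

Condition on $J$ and $(Z_k)_{k\notin J}$. For $i\in J$, $\mathcal I_i$ is the mutual information between $Z_i$ and $\hat\jmath(Z)$. The $Z_i$, $i\in J$, are independent. Therefore $\sum_{i\in J}\mathcal I_i$ is at most the entropy of $\hat\jmath(Z)$, which is at most $\log N$.

Now $\mathcal I_i$ is $\mathcal G_i$-measurable, hence independent of the event $\{i\in J\}$. It follows that $\pi\tau\sum_i\mathbb E[\mathcal I_i]\le\log N$. By (5) and (6),
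$$|H'(\tau)|\le\min\big(2n,\ \kappa B^3\log N/\tau\big).$$
We integrate the first bound over $[0,1/n]$ and the second over $[1/n,1]$. □

### 4.2 A two-sided bootstrap inequality

Fix a model $S_m$ and put $g_t=\mathbb I_{t\ne s}$. This class has the same shatter coefficients as $S_m$. By Sauer's lemma, it has at most $(n+1)^{V_m}$ traces on the sample.

Let $\sigma_i=2\,\mathbb I_{Y_i\ne s(X_i)}-1$, so that $\mathbb E[\sigma_i|X_i]=-h(X_i)$. For $T\subset S_m$, define
$$M_W(T)=\sup_{t\in T}\big(\gamma_n^W(s)-\gamma_n^W(t)\big)=\sup_{t\in T}\frac1n\sum_{i=1}^nW_i\sigma_ig_t(X_i).$$

As in Bartlett and Mendelson (2006), we cut the model according to the loss. A *slice* is a nonempty set of the form
$$T=\big\{t\in S_m:\ \lceil n\,l(s,t)\rceil=nl_T,\ \lceil n\,\mathbb E[g_t(X)]\rceil=nd_T\big\}.$$
There are at most $(n+1)^2$ slices. With independent Rademacher variables $r_i$, put
$$\mu_T=\mathbb E\Big[\sup_{t\in T}\frac1n\sum_{i=1}^nr_ig_t(X_i)\Big]\in[0,1].$$
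Since $u\le h+(u-h)_+$, every slice satisfies, for $0<u\le1$,
$$ud_T\le l_T+\mathbb E[(u-h(X))_+]+1/n.\tag{7}$$

The next lemma is standard; see the Appendix.

**Lemma 1.** *Let $(X_i,U_i)$ be i.i.d., with $|U_i|\le B$ and $\mathbb E[U_1^2g_t(X_1)]\le d$ for all $t\in T$. Put $Z_t=n^{-1}\sum_iU_ig_t(X_i)-\mathbb E[U_1g_t(X_1)]$. Then*
$$\mathbb E\Big[\sup_T|Z_t|\Big]\le\kappa\Big(\sqrt{\frac{dV_m\log n}n}+\frac{BV_m\log n}n\Big),$$
*and with probability at least $1-2n^{-20}$,*
$$\Big|\sup_TZ_t-\mathbb E\Big[\sup_TZ_t\Big]\Big|\le\kappa\Big(\sqrt{\frac{d\log n}n}+\frac{BV_m\log n}n\Big).$$

**Proposition 3.** *Let $w_1,\dots,w_n$ be i.i.d. and independent of $\xi$, with $\mathbb E[w_1]=1$, $\mathbb E[w_1^2]=a^2$ and $\mathbb E[e^{|w_1|/12}]\le3$. Let $W$ be $w$, possibly conditioned on an event which depends only on $w$ and has probability at least $n^{-2}$. For every slice $T$ and every $\delta\in\,]0,1]$,*
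$$\mathbb P\Big[\,|M_W(T)-(a\mu_T-l_T)|>\delta l_T+\frac{\kappa\Delta_m}\delta\Big]\le\kappa n^{-18}.$$

**Proof:** Conditioning multiplies probabilities by at most $n^2$. It therefore suffices to obtain the bound $\kappa n^{-20}$ when $W=w$. We may assume that $n$ exceeds an absolute constant.

• *Truncation*

Let $B=300\log n$ and $w_i'=w_i\mathbb I_{|w_i|\le B}$. Then $w'=w$ except with probability at most $3n^{-24}$. Write $b=\mathbb E[w_1']$ and $a'^2=\mathbb E[w_1'^2]$. We have $|b-1|+|a'-a|\le\kappa/n$, and $1\le a\le\kappa$.

• *Expectation*

Put $h_i=h(X_i)$ and
$$\zeta_i=\frac{w_i'\sigma_i+bh_i(1+r_i)}{a'}.$$
Given the $X_i$, these variables are independent, centered and bounded by $\kappa B$. Their conditional variance is $\big((a'^2-b^2h_i^2)+b^2h_i^2\big)/a'^2=1$. Moreover,
$$\frac1n\sum_iw_i'\sigma_ig_t(X_i)=\frac{a'}n\sum_i\zeta_ig_t(X_i)-b\,l(s,t)-bZ_t,$$
where $Z_t$ is the process of Lemma 1 for $U_i=h_i(1+r_i)$. For this process we may take $d=2l_T$.

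Apply Proposition 2 conditionally on the $X_i$, to replace $\zeta$ by $r$ in the first sum, and Lemma 1 to $Z_t$. This gives
$$\big|\mathbb E[M_{w'}(T)]-(a\mu_T-l_T)\big|\le\kappa\sqrt{\frac{l_TV_m\log n}n}+\kappa\frac{V_m\log^5n}n\le\frac\delta2l_T+\frac{\kappa\Delta_m}\delta.$$

• *Concentration*

Use Lemma 1 with $U_i=w_i'\sigma_i$ and $d=a'^2d_T$. The loss varies by at most $1/n$ on $T$. Hence, with probability at least $1-2n^{-20}$,
$$\big|M_{w'}(T)-\mathbb E[M_{w'}(T)]\big|\le\kappa\sqrt{\frac{d_T\log n}n}+\kappa\frac{V_m\log^2n}n.$$
The first term is at most $\delta ud_T/2+\kappa\log n/(\delta un)$. By (7) and optimization in $u$, the right-hand side is at most $\delta l_T/2+\kappa\Delta_m/\delta$. □

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 A common event

Fix $\delta\in\,]0,1[$. For a given model, define
$$M_k(T)=\sup_{t\in T}\big(\gamma_k(s)-\gamma_k(t)\big),\qquad a_k=\sqrt{n/k},\qquad\Phi_\lambda(b)=\max_T(b\mu_T-\lambda l_T).$$
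We write $M_k$ and $M_W$ for the suprema over the whole model, and $e=\kappa\Delta_m/\delta$ with $\kappa$ large enough.

With probability at least $1-\kappa n^{-2}$, for all models, all slices and all $k\in[n/4,n]$,
$$|M_k(T)-(a_k\mu_T-l_T)|\le\delta l_T+e,\tag{8}$$
$$\Phi_{1+\delta}(a)-e\le\mathbb E^*M_W\le\Phi_{1-\delta}(a)+e.\tag{9}$$

Indeed, $M_k(T)$ has the law of $M_W(T)$ for subsampling of $k$ points. Proposition 3 and a union bound then give (8). They also give (9) when $\mathbb E^*$ is a finite average.

For the conditional expectation, let $A$ be the event that the bound of Proposition 3 fails for some slice of some model. Then $\mathbb P[A]\le\kappa n^{-14}$. Put $\bar W=n^{-1}\sum_i|W_i|$, so that $|M_W|\le\bar W$ and $\mathbb E[\bar W^2]\le\kappa n^2$. By the Cauchy-Schwarz inequality,
$$\mathbb E[(\bar W+2)\mathbb I_A]\le\kappa n^{-6}.\tag{10}$$
By Markov's inequality, $\mathbb E[(\bar W+2)\mathbb I_A|\xi]\le1/n$ except with probability $\kappa n^{-5}$. Since $|\Phi_{1\pm\delta}(a)|\le2$, (9) follows.

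### 5.2 Proof of Theorem 1

Take $\delta=\varepsilon^2/40$ and assume (8) and (9). Put $c_0=(a\gamma_n(s)-\mathbb E^*\gamma_n^W(s))/(a-1)$. The middle term of (2) is then
$$Q=\frac{\mathbb E^*M_W-aM_n}{a-1}.$$
We shall use that $(a+1)/(a-1)=(a+1)^2/v\le6/\varepsilon$.

• *Lower bound*

Let $T$ be the slice containing $\hat s_m$. Then
$$M_n\le\mu_T-(1-\delta)l_T+e,\qquad\mathbb E^*M_W\ge a\mu_T-(1+\delta)l_T-e.$$
The terms in $\mu_T$ cancel in $Q$, leaving $Q\ge(1-6\delta/\varepsilon)l_T-6e/\varepsilon$. As $l_T\ge l(s,\hat s_m)$, this is the first inequality of (2).

• *Upper bound*

Now let $T$ attain $\Phi_{1-\delta}(a)$, and let $t$ minimize $\gamma_n$ over $T$. We have $M_n=M_n(T)+\gamma_n(t)-\gamma_n(\hat s_m)$, and the same cancellation gives
$$Q\le\Big(1+\frac{6\delta}\varepsilon\Big)l_T+\frac{6e}\varepsilon-\frac a{a-1}\big(\gamma_n(t)-\gamma_n(\hat s_m)\big).\tag{11}$$
The last difference is nonnegative. If it is at most $v\,l(s,t)$, then $l_T$ exceeds the second quantity in the definition of $L_m$ by at most $1/n$. Otherwise, since $av/(a-1)\ge2$, we get $Q\le2/n+6e/\varepsilon$. This proves the upper bound for the second quantity.

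For the first quantity, take $k$ in the stated range, so that $a_k\ge a(1+\varepsilon/2)$. Let $T'$ be the slice containing $\hat s_{m,k}$. By the choice of $T$,
$$a(\mu_T-\mu_{T'})\ge(1-\delta)(l_T-l_{T'}).$$
On the other hand, $M_k(T')\ge M_k(T)$ and (8) imply
$$a_k(\mu_T-\mu_{T'})\le(1+\delta)(l_T-l_{T'})+2\delta l_{T'}+2e.$$
Now $(1+\varepsilon/2)(1-\delta)-(1+\delta)\ge\varepsilon/4$. Whether or not $l_T>l_{T'}$, we conclude that
$$l_T\le\Big(1+\frac{8\delta}\varepsilon\Big)l_{T'}+\frac{8e}\varepsilon.$$
Insert this in (11). Since $(1+6\delta/\varepsilon)(1+8\delta/\varepsilon)\le1+\varepsilon/2$ and $l_{T'}\le l(s,\hat s_{m,k})+1/n$, the proof of (2) is complete.

• *Oracle inequality*

By (2) and the definition of $\hat m$, for every $m$,
$$\Big(1-\frac\varepsilon4\Big)l(s,\tilde s)\le\Big(1+\frac\varepsilon2\Big)L_m+2q_m+\frac{2\kappa}{\varepsilon^3}\,\omega\Big(\frac{\log n}n\Big).$$
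Dividing by $1-\varepsilon/4$ gives (3). □

### 5.3 Proof of Theorem 2

Apply Theorem 1 with $\varepsilon=\log^{-2}n$. For large $n$, the chosen $q_m$ is admissible, and $(1-\varepsilon)/(1+v_n)\ge1-3\varepsilon$. Take expectations in (3). The extra logarithms in $R$ absorb the constants and the exceptional event, so that
$$\mathbb E[l(s,\tilde s_n)]\le(1+\varepsilon)\min_{n/4\le k\le(1-3\varepsilon)n}R(k).\tag{12}$$
This proves the last assertion.

For the first, let $N$ be large, $j=\lceil6N/\log^2N\rceil$, and $R_*(n)=\min_{N/2\le k\le n}R(k)$. For $N\le n\le2N$, (12) gives
$$\mathbb E[l(s,\tilde s_n)]\le(1+\varepsilon)R_*(n-j)\le(1+\varepsilon)\frac{R_*(n-j)}{R_*(n)}R(n).$$
We have $1/k\le R(k)\le C$, with $C$ depending only on $V_1$. As $R_*$ is nonincreasing, the following sum has nonnegative terms, and it telescopes:
$$\sum_{n=N}^{2N}\log\frac{R_*(n-j)}{R_*(n)}\le j\log(2CN)=O\Big(\frac N{\log N}\Big).$$
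Hence only $O(N/\sqrt{\log N})$ of its terms exceed $1/\sqrt{\log N}$. Removing the corresponding integers from each dyadic block leaves a set of density one, along which the ratio tends to $1$. □

### 5.4 Proof of Theorem 3

We use Sections 4.2 and 5.1 for a sample of size $N$, where $N=n$ or $N=2n$. Take $\delta=\sqrt{\Delta_m/p}$, so that $\delta\to0$ and $e=o(p)$. Since $p\gg1/n$, the exceptional events contribute $o(p)$ to all the expectations below; for the weighted quantities this follows from (10). Put $l_*=\inf_{t\in S_m}l(s,t)$ and
$$f(b)=\varphi\Big(\frac N{nb^2}\Big),\qquad1<b<2.$$

• *Convergence of $\Phi_1$*

We have $\mathbb E[M_k]=p(k)-l_*$ and $\Phi_\lambda(b)=\lambda\Phi_1(b/\lambda)$. So (8) gives
$$(1+\delta)\Phi_1\Big(\frac{a_k}{1+\delta}\Big)-o(p)\le p(k)-l_*\le(1-\delta)\Phi_1\Big(\frac{a_k}{1-\delta}\Big)+o(p).$$
The function $\Phi_1$ is nondecreasing, $f$ is continuous, and $l_*=O(p)$. Taking $k=\lfloor N/b'^2\rfloor$ with $b'$ slightly above and slightly below $b$, we obtain
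$$\frac{\Phi_1(b)+l_*}p\to f(b)\quad\text{locally uniformly on }]1,2[.\tag{13}$$
In particular, $\Phi_{1\pm\delta}(b)=\Phi_1(b)+o(p)$.

• *The slice of a minimizer*

Fix $b\in\,]1,2[$. Suppose that $T$ maximizes some quantity $M(T)$ which is within $\delta l_T+e$ of $b\mu_T-l_T$ on every slice. Then $b\mu_T-(1-\delta)l_T\ge\Phi_{1+\delta}(b)-2e$, and so
$$\frac b{1-\delta}\mu_T-l_T\ge\Phi_1(b)-o(p).$$
For any $b'$ we also have $b'\mu_T-l_T\le\Phi_1(b')$. Hence
$$\Big(b'-\frac b{1-\delta}\Big)\mu_T\le\Phi_1(b')-\Phi_1(b)+o(p).$$
Use (13), and then let $b'$ tend to $b$ from each side. Uniformly over such slices,
$$\mu_T=f'(b)\,p+o(p),\qquad l_T=O(p).\tag{14}$$

• *The ideal penalty*

Take $N=2n$, $k=n$ and $b=\sqrt2$, and let $T$ contain $\hat s_m$. By (8) and (14),
$$l(s,\hat s_m)+M_n=\sqrt2\,\mu_T+o(p)=-2\varphi'(1)\,p+o(p).$$
The left-hand side has the same expectation as $\mathrm{pen}_{id}(m)$.

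• *The bootstrap penalties*

Take $N=n$ and $b=a$. Since $\mathbb E[W_i]=1$,
$$(a-1)\,\mathbb E[\mathrm{pen}_W(m)]=\mathbb E[M_W]-\mathbb E[M_n]=(f(a)-1)\,p+o(p),$$
which is the second limit.

For the third, let $T$ contain $t=\hat s_m^W$. The variable
$$\Gamma=\frac1n\sum_i(W_i-1)\sigma_ig_t(X_i)$$
has the same expectation as $\mathrm{opt}_W(m)$. For fixed $c\in\,]0,2[$, Proposition 3 applies to the weights $W^c=1+c(W-1)$, with $\sqrt{1+c^2v}$ in place of $a$. Together with (14), it gives
$$(c-1)\Gamma\le M_{W^c}(T)-M_W(T)=\big(\sqrt{1+c^2v}-a\big)f'(a)\,p+o(p).$$
Take expectations, let $n\to\infty$, and then let $c$ tend to $1$ from each side. We obtain
$$\frac{\mathbb E[\Gamma]}p\to\frac va\,f'(a)=-2v\lambda_v^2\,\varphi'(\lambda_v).\qquad\square$$

## 6 Conclusion

To first order, there is nothing to choose between Rademacher and bootstrap weights of the same variance. The variance determines both the constant $1/(\sqrt{1+v}-1)$ and the sample size $n/(1+v)$ that is imitated. A fixed variance gives adaptation to the margin, and a slowly vanishing one gives the true oracle with leading constant one.

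The results have three limits. First, without regularity of the oracle risk, Theorem 2 leaves out a set of sample sizes of density zero, and we do not know whether this set can be removed. Second, the remainders are not negligible when the risk is of order $V_m/n$, or when the dimension stays bounded. In those cases Theorem 1 gives rates up to logarithms but no sharp constant. Third, the powers of $\log n$ have not been optimized, so the term $q_m$ is too large for moderate samples. A data-driven version of it would be useful in practice.

## Appendix: Proof of Lemma 1

Put $E=\mathbb E[\sup_T|n^{-1}\sum_ir_iU_ig_t(X_i)|]$ and $H=\log(2(n+1)^{V_m})$. Symmetrization gives $\mathbb E[\sup_T|Z_t|]\le2E$. By symmetrization and the contraction principle,
$$\mathbb E\Big[\sup_T\frac1n\sum_iU_i^2g_t(X_i)\Big]\le d+2BE.$$
The maximal inequality for finitely many Rademacher sums, applied conditionally on the $(X_i,U_i)$, then yields $E^2\le(2H/n)(d+2BE)$. Hence $E\le\sqrt{2dH/n}+4BH/n$, which proves the first bound.

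We use Talagrand's inequality in its two-sided form (Klein and Rio, 2005). With probability at least $1-2e^{-x}$,
$$\Big|\sup_TZ_t-\mathbb E\Big[\sup_TZ_t\Big]\Big|\le\kappa\Big(\sqrt{\frac xn\Big(d+B\,\mathbb E\Big[\sup_TZ_t\Big]\Big)}+\frac{Bx}n\Big).$$
By the first bound, $B\,\mathbb E[\sup_TZ_t]\le\kappa(d+B^2V_m\log n/n)$. Taking $x=20\log n$ proves the second bound. □
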